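\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ihat}{\widehat I}
\newcommand{\phip}{\varphi_p}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Bias Law for KSG\\Mutual-Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gorle and Weissman on the
Kraskov--St\"ogbauer--Grassberger (KSG) estimator for a Gaussian channel
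with vanishing noise. The theorem states that if the sample size $n$ and
the mutual information $I_n$ satisfy $ne^{-I_n}\to u\in(0,\infty)$, then
the estimation error tends in mean square to an explicit constant
$B_{p,k}(u)$, for every fixed dimension $p$ and neighbor index $k$.
We obtain the limiting neighborhood counts, in total variation, by
applying Scheff\'e's lemma to an exact multinomial formula. One pigeonhole
bound on the neighbor radius then serves for both the mean and the
variance. The proof uses no point processes and no cone coverings.
\end{abstract}

\section{Introduction}

We consider nearest-neighbor estimation of mutual information from $n$
samples of a Gaussian channel whose noise decreases with $n$. The case of
interest is the critical regime, in which the noise is comparable to the
gaps between sampled inputs.

The KSG estimator \citep{kraskov2004} finds the distance from each
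observation to its $k$th joint neighbor and counts the observations within
that distance in each marginal. Its behavior under a fixed law is analyzed
in \citep{gao2018,zhao2020}. Under strong dependence, \citet{gao2015}
showed that it needs a number of samples exponential in the information.
\citet{gorle2026} determined its error at that scale. Their main theorem
says that, for the Gaussian channel in dimension $p$,
\[
ne^{-I_n}\to u\in(0,\infty)
\quad\Longrightarrow\quad
\Ihat_{n,k}-I_n\to B_{p,k}(u)\ \text{ in }L^2,
\]
with $B_{p,k}(u)$ defined by a mixed Poisson law.

Their proof, the only one we know, rests on fifteen auxiliary statements
\citep[Appendices~A and~C]{gorle2026} and has three parts. The first
establishes a Poisson process limit, extends it to counts in unbounded
strips, and evaluates those counts by a strong Markov property. The second
bounds the count tails by integrating Chernoff estimates over the query.
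The third bounds the variance through a cone covering and a harmonic sum
of neighbor ranks, as in \citep{gao2017}.

We prove the same theorem with two observations. First, the position of
the $k$th neighbor and the two marginal counts have an explicit joint
density for every $n$. Its pointwise limit is again a probability density,
so Scheff\'e's lemma gives the count law without any tightness or
continuity argument. Second, in a grid of mesh $r$, each cell holds at
most $k$ observations whose neighbor radius exceeds $r$. Most of the
sample lies in few cells, so large radii are rare. A query with radius at
most $r$ sees only observations that are within $r$ of it in some
marginal, and the number of these is binomial. This one estimate handles
both the count tails and the variance.

The limit law, its rescaling and reflection symmetry, and the splitting of
a count tail according to the radius are taken from \citep{gorle2026}.
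Our density refines the trinomial formula of
\citep[Section~II.A]{kraskov2004}. Finite-sample conditioning on the
radius is used in \citep{gao2018} and, for a different regime, in
\citep[Lemma~B.3]{gorle2026}. Total-variation limits for nearest neighbors
under a fixed density appear in \citep{gao2018bandwidth}. Covering bounds
for neighbor distances \citep{kulkarni1995}, truncation of large radii
\citep{tsybakov1996,gao2018}, and localization of geometric scores
\citep{penrose2003} are also established methods. Our contribution is to
show that these elementary tools suffice here. The only results we cite in
the proof are Scheff\'e's lemma and the Efron--Stein inequality.
Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:counts}
proves the count law, and Section~\ref{sec:bias} proves the theorem. The
single supporting lemma is in Appendix~\ref{app:radius}.

\section{Channel, Estimator, and Critical Scale}
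\label{sec:setting}

\subsection{The channel}

Throughout, $p,k\ge1$ are fixed integers, $n>k$, $\|\cdot\|$ is the max
norm, and $\phip$ is the standard Gaussian density on $\R^p$. Let
$X_i,Z_i$, $1\le i\le n$, be independent with density $\phip$. For
$0<\delta_n<1$, the observations are the pairs $(X_i,Y_i)$ with
\begin{equation}
Y_i=(1-\delta_n)X_i+\sqrt{\delta_n(1-\delta_n)}\,Z_i .
\label{eq:channel}
\end{equation}
Then $Y_i$ has the law of $\sqrt{1-\delta_n}\,X_i$, the difference
$X_i-Y_i$ has the law of $\sqrt{\delta_n}\,X_i$, and the mutual
information is $I_n=(p/2)\log(1/\delta_n)$ nats.

\subsection{The estimator}

Let $\varepsilon_i$ be the $k$th smallest of the distances
$\|(X_j,Y_j)-(X_i,Y_i)\|$, $j\ne i$, and put
\[
N_{x,i}=\#\{j\ne i:\|X_j-X_i\|<\varepsilon_i\},\qquad
N_{y,i}=\#\{j\ne i:\|Y_j-Y_i\|<\varepsilon_i\}.
\]
With $\psi$ the digamma function, the strict-radius KSG-1 estimator is
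\begin{equation}
\Ihat_{n,k}=\psi(k)+\psi(n)
-\frac1n\sum_{i=1}^n\{\psi(N_{x,i}+1)+\psi(N_{y,i}+1)\}.
\label{eq:ksg}
\end{equation}

\subsection{The critical scale}

Write $u_n=ne^{-I_n}=n\delta_n^{p/2}$. The critical regime is
$u_n\to u\in(0,\infty)$. Bounded $u_n$ forces $\delta_n\to0$, so we
always take $n$ large enough that $\delta_n\le1/2$. The letter $C$ denotes
constants that depend only on $p$, $k$, and $\sup_nu_n$.

\section{The Limiting Counts}
\label{sec:counts}

\subsection{The Mixed Poisson Law}

We first recall the law defined in \citep{gorle2026}. For $h>0$,
$b\in\R^p$, and $v=(s,t)\in\R^p\times\R^p$, let
\begin{equation}
\begin{aligned}
\lambda_{h,b}(v)&=h^{-p}\phip\Bigl(b+\frac{t-s}{h}\Bigr),\\
\Lambda_{h,b}(r)&=\int_{\|v\|<r}\lambda_{h,b}(v)\dd v
=\prod_{q=1}^p\E\bigl(2r-h|W_q-b_q|\bigr)_+ ,
\end{aligned}
\label{eq:Lambda}
\end{equation}
where $W$ has density $\phip$. For the last equality, substitute
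$t=s+h(w-b)$ and integrate over $s$. Each factor in the product is
continuous in $r$, increases strictly from $0$ to $\infty$, and is at most
$2r$. Thus $\Lambda_{h,b}$ is an increasing bijection of $[0,\infty)$, and
$\Lambda_{h,b}(r)\le(2r)^p$.

Let $A,B,G,J$ be independent, where $A$ and $B$ have density $\phip$, $G$
has the Gamma density $g^{k-1}e^{-g}/(k-1)!$ on $(0,\infty)$, and $J$ is
uniform on $\{0,1\}$. Put
\[
h=\{u\phip(A)\}^{1/p},\qquad R=\Lambda_{h,B}^{-1}(G),\qquad
\mu_u=(2R)^p-G .
\]
Given these variables, let $P_x,P_y$ be independent Poisson variables of
mean $\mu_u$, and set
\begin{equation}
(M_x,M_y)=(k-1+J+P_x,\ k-J+P_y).
\label{eq:M}
\end{equation}

\subsection{Convergence of One Neighborhood}

\begin{proposition}[Count law in total variation]
\label{prop:counts}
If $u_n\to u\in(0,\infty)$, then the law of $(X_1,Z_1,N_{x,1},N_{y,1})$
converges in total variation to that of $(A,B,M_x,M_y)$.
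\end{proposition}

\begin{proof}
Since $(X_1,Z_1)$ has the law of $(A,B)$, bounded convergence reduces the
claim to the conditional laws given $(X_1,Z_1)=(a,b)$. Fix $(a,b)$, let
$h=\{u\phip(a)\}^{1/p}$, and drop the subscripts on $\lambda$ and
$\Lambda$.

\smallskip\noindent\emph{Rescaling.}
Put $\sigma_n=\sqrt{\delta_n}/h$ and $c_n=\sqrt{1-\delta_n}$, and let
$y_n$ be the value of $Y_1$. Then $\sigma_n\to0$, $c_n\to1$, $y_n\to a$,
and $n\sigma_n^p\to1/\phip(a)$. The $n-1$ points
\[
V_j=(S_j,T_j)=(X_j-a,\ Y_j-y_n)/\sigma_n,\qquad 2\le j\le n,
\]
are iid, with $T_j=c_n^2S_j+hc_n(Z_j-b)$. The densities of $S_j$ and $T_j$
are $\sigma_n^p\phip(a+\sigma_ns)$ and
$(\sigma_n/c_n)^p\phip\{(y_n+\sigma_nt)/c_n\}$, and that of $V_j$ is
\[
f_n(s,t)=\sigma_n^p\phip(a+\sigma_ns)\,
(hc_n)^{-p}\phip\Bigl(b+\frac{t-c_n^2s}{hc_n}\Bigr).
\]
Multiplied by $n$, these three densities are uniformly bounded and tend
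pointwise to $1$, $1$, and $\lambda$. For $r>0$, let
$\alpha_n,\beta_n,\gamma_n$ be the probabilities that $V_2$ lies in the
three disjoint regions
\begin{equation}
\{\|s\|<r,\ \|t\|<r\},\qquad
\{\|s\|<r\le\|t\|\},\qquad
\{\|t\|<r\le\|s\|\}.
\label{eq:regions}
\end{equation}
Note that $\alpha_n+\beta_n=\Pp(\|S_2\|<r)$ and
$\alpha_n+\gamma_n=\Pp(\|T_2\|<r)$. Integrating each of the three
densities over a cube therefore gives, by bounded convergence,
\begin{equation}
n\alpha_n\to\Lambda(r),\qquad
n\beta_n,\ n\gamma_n\to\mu(r):=(2r)^p-\Lambda(r).
\label{eq:masses}
\end{equation}

\smallskip\noindent\emph{Exact density.}
Because the points have a joint density, the norms $\|S_j\|,\|T_j\|$ are
almost surely all distinct. Let $V^*$ be the point with the $k$th smallest
norm. Let $Q_x,Q_y$ count the other points in the second and third regions
of \eqref{eq:regions} at $r=\|V^*\|$. With
$\chi(s,t)=\ind\{\|s\|<\|t\|\}$, the strict counts are
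\begin{equation}
(N_{x,1},N_{y,1})=\bigl(k-1+\chi(V^*)+Q_x,\ k-\chi(V^*)+Q_y\bigr).
\label{eq:N}
\end{equation}
The outcome $(V^*,Q_x,Q_y)=(v,l,m)$ means that one of the $n-1$ points is
at $v$ and that, at $r=\|v\|$, the three regions receive $k-1$, $l$, and
$m$ of the other $n-2$ points. With $d=k+l+m\le n-1$, its density with
respect to Lebesgue measure times counting measure is thus
\[
\frac{(n-1)!}{(n-1-d)!}\,f_n(v)\,
\frac{\alpha_n^{k-1}}{(k-1)!}\,\frac{\beta_n^l}{l!}\,
\frac{\gamma_n^m}{m!}\,(1-\alpha_n-\beta_n-\gamma_n)^{n-1-d}.
\]
The first factor is asymptotic to $n^d$. By \eqref{eq:masses}, for fixed
$(v,l,m)$ with $v\ne0$ this density tends to
\begin{equation}
\lambda(v)\,\frac{\Lambda(r)^{k-1}e^{-\Lambda(r)}}{(k-1)!}\cdot
\frac{\mu(r)^le^{-\mu(r)}}{l!}\cdot\frac{\mu(r)^me^{-\mu(r)}}{m!},
\qquad r=\|v\|.
\label{eq:limit}
\end{equation}

\smallskip\noindent\emph{Identifying the limit.}
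By \eqref{eq:Lambda}, the measure $\lambda(v)\dd v$ gives mass $g$ to the
set $\{v:\Lambda(\|v\|)<g\}$. The reflection $(s,t)\mapsto(-t,-s)$
preserves this measure and this set, and it flips $\chi$ almost
everywhere. Hence $v\mapsto(\Lambda(\|v\|),\chi(v))$ carries
$\lambda(v)\dd v$ to the product of Lebesgue measure on $(0,\infty)$ and
the uniform law on $\{0,1\}$. It follows that \eqref{eq:limit} is a
probability density, under which $(\Lambda(\|v\|),\chi(v),l,m)$ has the
law of $(G,J,P_x,P_y)$ given $(A,B)=(a,b)$.

Scheff\'e's lemma \citep{scheffe1947} states that probability densities
converging almost everywhere to a probability density converge in total
variation. Apply it to $(V^*,Q_x,Q_y)$ and compare \eqref{eq:N} with
\eqref{eq:M}.
\end{proof}

\section{The Limiting Bias}
\label{sec:bias}

The bias function of \citep{gorle2026} is
\begin{equation}
B_{p,k}(u)=\log u+\psi(k)-\E[\psi(M_x+1)+\psi(M_y+1)].
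\label{eq:B}
\end{equation}

\begin{theorem}[{Bias law; Gorle and Weissman \citep[Theorem~4.1]{gorle2026}}]
\label{thm:bias}
Fix $p,k\ge1$, and consider the channel \eqref{eq:channel} and the
estimator \eqref{eq:ksg}. If $u_n\to u\in(0,\infty)$, then $B_{p,k}(u)$ is
finite and
\[
\Ihat_{n,k}-I_n\longrightarrow B_{p,k}(u)\quad\text{in }L^2 .
\]
\end{theorem}

\begin{proof}
Define the scores $H_i=\psi(N_{x,i}+1)+\psi(N_{y,i}+1)-2\psi(1)$, and let
$\overline H$ be their average. The recurrence $\psi(m+1)-\psi(m)=1/m$
gives
\begin{equation}
H_i=\sum_{m\ge1}\frac{\ind\{N_{x,i}\ge m\}+\ind\{N_{y,i}\ge m\}}{m},
\qquad 0\le H_i\le L_n:=2(1+\log n).
\label{eq:score}
\end{equation}
Since $I_n=\log n-\log u_n$,
\begin{equation}
\Ihat_{n,k}-I_n=\{\psi(n)-\log n\}+\log u_n+\psi(k)-2\psi(1)-\overline H .
\label{eq:error}
\end{equation}
It suffices to show that the mean of \eqref{eq:error} tends to
$B_{p,k}(u)$ and that its variance tends to zero.

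For $1\le\tau\le n$, put $r=(\tau/n)^{1/p}$. Call observations $i\ne j$
\emph{close} if $\|X_i-X_j\|\le r$ or $\|Y_i-Y_j\|\le r$, and let $D$ be
the number of observations close to the first. Both marginal densities are
at most $\pi^{-p/2}$, and $n\E\|X_1-Y_1\|^p=u_n\E\|X_1\|^p$ is bounded.
Lemma~\ref{lem:radius} therefore gives
\begin{equation}
\Pp(\varepsilon_1>r)\le C\tau^{-1/2},\qquad \E D^2\le C\tau^2 .
\label{eq:key}
\end{equation}
We use these bounds twice, with different choices of $\tau$.

\smallskip\noindent\emph{Mean.}
If $\varepsilon_1\le r$, then $N_{x,1}\le D$. For $1\le m\le n$, the
choice $\tau=m^{4/5}$ gives
\begin{equation}
\Pp(N_{x,1}\ge m)\le\Pp(\varepsilon_1>r)+\frac{\E D^2}{m^2}\le Cm^{-2/5}.
\label{eq:tail}
\end{equation}
The probability is zero for $m>n$, and the same bound holds for $N_{y,1}$.
Thus the $m$th term of the series for $H_1$ in \eqref{eq:score} has
expectation at most $Cm^{-7/5}$, uniformly in $n$.
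Proposition~\ref{prop:counts} gives the limit of each of these
expectations, so dominated convergence yields
\[
\E\overline H=\E H_1\longrightarrow
\E[\psi(M_x+1)+\psi(M_y+1)]-2\psi(1)<\infty .
\]
As $\psi(n)-\log n\to0$, the mean of \eqref{eq:error} tends to
$B_{p,k}(u)$.

\smallskip\noindent\emph{Variance.}
Take $\tau=n^{2/5}$, and let $F$ be the average of the truncated scores
$H_i\ind\{\varepsilon_i\le r\}$. By Jensen's inequality, exchangeability,
and \eqref{eq:key},
\[
\E(\overline H-F)^2\le L_n^2\,\Pp(\varepsilon_1>r)\le CL_n^2n^{-1/5}.
\]
The $i$th truncated score is determined by observation $i$ and the
observations close to it. Indeed, these include every point within joint
distance $r$, so they decide whether $\varepsilon_i\le r$. In that case
they also determine $\varepsilon_i$ and include every point counted by
$N_{x,i}$ or $N_{y,i}$.

Replace the first observation by an independent copy, and let $F',D'$ be
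the new values of $F,D$. For $i\ne1$, the $i$th truncated score can change
only if observation $i$ is close to the old or the new point. Hence
$|F-F'|\le L_n(1+D+D')/n$. For a square-integrable symmetric function $F$
of $n$ iid observations, the Efron--Stein inequality
\citep{efron1981,steele1986} states that $\Var F\le(n/2)\E(F-F')^2$.
Since $D'$ has the law of $D$, \eqref{eq:key} gives
\[
\Var F\le\frac{L_n^2}{2n}\,\E(1+D+D')^2
\le\frac{CL_n^2\tau^2}{n}=CL_n^2n^{-1/5}.
\]
Combining the two estimates,
\begin{equation}
\Var\Ihat_{n,k}=\Var\overline H
\le2\Var F+2\E(\overline H-F)^2\le CL_n^2n^{-1/5}\longrightarrow0 ,
\label{eq:variance}
\end{equation}
which completes the proof.
\end{proof}

\begin{remark}[Saturation]
Query $i$ is called saturated if $\{N_{x,i},N_{y,i}\}=\{k-1,k\}$. In
\eqref{eq:M} this means $P_x=P_y=0$, so its probability tends to
$\E e^{-2\mu_u}$. The variance argument used only that $H_i$ is a function
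of the two counts with values in $[0,L_n]$, so it applies to the
saturation indicator as well. The fraction of saturated queries therefore
tends to $\E e^{-2\mu_u}$ in $L^2$. This recovers the empirical limit in
\citep[Corollary~6.1]{gorle2026} without a separate variance lemma.
\end{remark}

\section{Discussion}

Theorem~\ref{thm:bias} has the same hypotheses and conclusion as the
original, and Proposition~\ref{prop:counts} contains the weak convergence
of \citep[Proposition~3.1]{gorle2026}. Two intermediate estimates are
weaker. Gorle and Weissman obtain every tail exponent below one in place
of the $2/5$ in \eqref{eq:tail}, and a variance of order $(\log n)^2/n$
for every law with a density in place of \eqref{eq:variance}. The theorem
needs neither refinement.

The bounds \eqref{eq:tail} and \eqref{eq:variance} use only the hypotheses
of Lemma~\ref{lem:radius}. They require neither Gaussian data nor a lower
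bound on the noise, which has the following consequence outside the
critical regime.

\begin{remark}[The gap from the ceiling]
Suppose $u_n\to0$. Gorle and Weissman show that the first query is then
saturated with probability tending to one, and they deduce that
$\Ihat_{n,k}/\log n\to1$ in $L^1$ \citep[Theorem~5.2(a)]{gorle2026}. Using
their saturation limit in place of Proposition~\ref{prop:counts}, the mean
argument above gives $\E H_1\to\psi(k)+\psi(k+1)-2\psi(1)$. Together with
\eqref{eq:variance}, this yields the unnormalized limit
\[
\Ihat_{n,k}-\{\psi(n)-\psi(k+1)\}\longrightarrow0\quad\text{in }L^2 .
\]
This remark is the only place where we rely on a result of
\citep{gorle2026}.
\end{remark}

\begin{thebibliography}{13}

\bibitem[Efron and Stein(1981)]{efron1981}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{The Annals of Statistics}, 9(3):586--596, 1981.

\bibitem[Gao et~al.(2015)]{gao2015}
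S.~Gao, G.~Ver~Steeg, and A.~Galstyan.
Efficient estimation of mutual information for strongly dependent
variables.
In \emph{Proceedings of AISTATS}, PMLR 38, pages 277--286, 2015.

\bibitem[Gao et~al.(2017)]{gao2017}
W.~Gao, S.~Kannan, S.~Oh, and P.~Viswanath.
Estimating mutual information for discrete-continuous mixtures.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.
arXiv:1709.06212.

\bibitem[Gao et~al.(2018a)]{gao2018}
W.~Gao, S.~Oh, and P.~Viswanath.
Demystifying fixed $k$-nearest neighbor information estimators.
\emph{IEEE Transactions on Information Theory}, 64(8):5629--5661, 2018.

\bibitem[Gao et~al.(2018b)]{gao2018bandwidth}
W.~Gao, S.~Oh, and P.~Viswanath.
Breaking the bandwidth barrier: Geometrical adaptive entropy estimation.
\emph{IEEE Transactions on Information Theory}, 64(5):3313--3330, 2018.

\bibitem[Gorle and Weissman(2026)]{gorle2026}
A.~Gorle and T.~Weissman.
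A Poisson transition and bias law for KSG mutual-information estimation.
arXiv:2610.37941, 2026.

\bibitem[Kraskov et~al.(2004)]{kraskov2004}
A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger.
Estimating mutual information.
\emph{Physical Review E}, 69(6):066138, 2004.

\bibitem[Kulkarni and Posner(1995)]{kulkarni1995}
S.~R. Kulkarni and S.~E. Posner.
Rates of convergence of nearest neighbor estimation under arbitrary
sampling.
\emph{IEEE Transactions on Information Theory}, 41(4):1028--1039, 1995.

\bibitem[Penrose and Yukich(2003)]{penrose2003}
M.~D. Penrose and J.~E. Yukich.
Weak laws of large numbers in geometric probability.
\emph{The Annals of Applied Probability}, 13(1):277--303, 2003.

\bibitem[Scheff\'e(1947)]{scheffe1947}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{The Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem[Steele(1986)]{steele1986}
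J.~M. Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{The Annals of Statistics}, 14(2):753--758, 1986.

\bibitem[Tsybakov and van~der Meulen(1996)]{tsybakov1996}
A.~B. Tsybakov and E.~C. van~der Meulen.
Root-$n$ consistent estimators of entropy for densities with unbounded
support.
\emph{Scandinavian Journal of Statistics}, 23(1):75--83, 1996.

\bibitem[Zhao and Lai(2020)]{zhao2020}
P.~Zhao and L.~Lai.
Analysis of KNN information estimators for smooth distributions.
\emph{IEEE Transactions on Information Theory}, 66(6):3798--3826, 2020.

\end{thebibliography}

\appendix
\section{A Pigeonhole Bound for the Neighbor Radius}
\label{app:radius}

We prove the two bounds \eqref{eq:key} used in Theorem~\ref{thm:bias}.

\begin{lemma}[Large radii and close observations]
\label{lem:radius}
Let $(X_i,Y_i)$, $1\le i\le n$, be iid in $\R^p\times\R^p$, with $n>k$.
Suppose that $X_1$ and $Y_1$ have densities bounded by $K$, that
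$\E\|X_1\|^p\le K$, and that $n\E\|X_1-Y_1\|^p\le K$. For
$1\le\tau\le n$, put $r=(\tau/n)^{1/p}$ and
\[
D=\#\{j\ne1:\|X_j-X_1\|\le r\ \text{ or }\ \|Y_j-Y_1\|\le r\}.
\]
Then
\[
\Pp(\varepsilon_1>r)\le(12^pk+2K)\,\tau^{-1/2},\qquad
\E D^2\le(1+2^{p+1}K\tau)^2 .
\]
\end{lemma}

\begin{proof}
Let $\rho=\tau^{1/(2p)}$, so that $r\le1\le\rho$, and consider the tube
\[
\mathcal T=\{(x,y):\|x\|\le\rho,\ \|x-y\|\le r\}.
\]
By Markov's inequality,
\[
\Pp\{(X_1,Y_1)\notin\mathcal T\}
\le\frac K{\rho^p}+\frac K{nr^p}\le2K\tau^{-1/2}.
\]
Partition $\R^{2p}$ into cells that are products of intervals
$[jr,(j+1)r)$, $j\in\mathbb Z$. On $\mathcal T$, each coordinate of $x$
lies in one of at most $2\rho/r+2\le4\rho/r$ intervals. Given that
interval, the matching coordinate of $y$ lies in one of three. So
$\mathcal T$ meets at most $(12\rho/r)^p=12^pn\tau^{-1/2}$ cells.

If a cell contains more than $k$ observations, all of them have
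$\varepsilon_i\le r$. Every cell therefore contains at most $k$
observations with $\varepsilon_i>r$, and by exchangeability
\[
\Pp\{\varepsilon_1>r,\ (X_1,Y_1)\in\mathcal T\}
=\frac1n\,\E\,\#\{i:\varepsilon_i>r,\ (X_i,Y_i)\in\mathcal T\}
\le12^pk\,\tau^{-1/2}.
\]
Adding the two probabilities proves the first bound.

Given the first observation, $D$ is binomial with mean
$\nu\le2nK(2r)^p=2^{p+1}K\tau$. Its conditional second moment is at most
$\nu+\nu^2\le(1+\nu)^2$, which proves the second bound.
\end{proof}

\end{document}
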